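\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand\y{\bm{y}}
\newcommand\lam{\bm{\lambda}}
\newcommand\bu{\bm{u}}
\newcommand\bv{\bm{v}}
\newcommand\bw{\bm{w}}
\newcommand\bz{\bm{z}}
\newcommand\bg{\bm{g}}
\newcommand\bxi{\bm{\xi}}
\newcommand\bmu{\bm{\mu}}
\newcommand\R{\mathbb{R}}
\newcommand\dd{\mathrm{d}}

\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}

\title{A reflection proof of convergence for a two-subdomain Schwarz
method in time for parabolic optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of a theorem of Gander and Lu on semi-discrete
parabolic optimal control problems with a symmetric positive
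semi-definite matrix. It states that the classical Schwarz method on two
non-overlapping time intervals converges if the first interval is not
longer than the second, or if there is no terminal cost. Up to sign,
each eigenvalue of the iteration is a ratio of two subdomain costs, and
a reflection in time shows that this ratio is less than one. The
argument covers both cases at once, without diagonalizing the matrix or
solving the subdomain problems. It only requires the symmetric part of
the matrix to be positive semi-definite.
\end{abstract}

\section{Introduction}\label{sec:1}

For elliptic problems, the alternating method of
Schwarz~\cite{Schwarz1870} owes its convergence to the overlap between
subdomains. Gander and Kwok~\cite{GanderKwok2016} found that overlap can
be dispensed with when the optimality system of a parabolic control
problem is split in time. Such methods were also analyzed with energy
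estimates by Kwok~\cite{Kwok2017} and by Liu and
Wang~\cite{LiuWang2018}. Gander and Lu~\cite{GanderLu2024} then compared
eight choices of transmission conditions by computing their convergence
factors in closed form. The same technique has since been applied to
many subdomains~\cite{LuVanzan2026} and to controllability
problems~\cite{CocquetLu2026}.

Our purpose is to prove the main convergence theorem
of~\cite{GanderLu2024} without this computation. The model problem is as
follows: given $A\in\R^{n\times n}$, a continuous target $\hat\y$ and
weights $\nu>0$, $\gamma\geq0$, solve
\begin{equation}\label{eq:model}
\begin{aligned}
\min_{\y,\bu}\ &\frac12\int_0^T\big(\|\y-\hat\y\|^2+\nu\|\bu\|^2\big)\,\dd t
+\frac\gamma2\|\y(T)-\hat\y(T)\|^2,\\
&\text{subject to}\quad \dot\y+A\y=\bu,\quad \y(0)=\y_0,
\end{aligned}
\end{equation}
where $\|\cdot\|$ is the Euclidean norm. In terms of the adjoint state
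$\lam=\nu\bu$, the optimality system is
\begin{equation}\label{eq:opt}
\dot\y+A\y=\nu^{-1}\lam,\qquad \dot\lam-A^T\lam=\y-\hat\y
\qquad\text{in }(0,T),
\end{equation}
with $\y(0)=\y_0$ and $\lam(T)+\gamma\y(T)=\gamma\hat\y(T)$.

Fix $0<\alpha<T$, and set $I_1:=(0,\alpha)$ and $I_2:=(\alpha,T)$.
Starting from a guess $\lam_2^0(\alpha)$, the Schwarz algorithm, called
SD$_1$ in~\cite{GanderLu2024}, computes for $k=1,2,\ldots$ the solutions
$(\y_j^k,\lam_j^k)$ of the equations~\eqref{eq:opt} on $I_j$ such that
\begin{equation}\label{eq:SD1}
\begin{aligned}
\y_1^k(0)&=\y_0, &\qquad \lam_1^k(\alpha)&=\lam_2^{k-1}(\alpha),\\
\y_2^k(\alpha)&=\y_1^k(\alpha), &
\lam_2^k(T)+\gamma\y_2^k(T)&=\gamma\hat\y(T).
\end{aligned}
\end{equation}
According to~\cite[Theorem~1]{GanderLu2024}, when $A$ is symmetric
positive semi-definite, either of the conditions (i)~$\alpha\leq T/2$
and (ii)~$\gamma=0$ guarantees convergence from any guess.

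Our proof rests on one observation: a trajectory that leads from rest to
a given state can be turned, by a damped reflection in time, into one
that leads back to rest at no greater cost. In Section~\ref{sec:2}, we
use this to prove convergence under (i) or (ii) for every $A$ such that
$A+A^T$ is positive semi-definite. Section~\ref{sec:3}, which is not
needed for that proof, bounds the convergence factor for the same
matrices by a similar comparison. We close in Section~\ref{sec:4} with
comments on earlier proofs and on the origin of the ingredients.

\section{Convergence with Dirichlet transmission conditions}\label{sec:2}

From now on, $(\y_j,\lam_j)$ denotes the error on $I_j$ in one iteration
of~\eqref{eq:SD1}. If $\bg$ is the error in the incoming interface
value, then
\begin{equation}\label{eq:error}
\begin{gathered}
\dot\y_j+A\y_j=\nu^{-1}\lam_j,\qquad \dot\lam_j-A^T\lam_j=\y_j
\qquad\text{in }I_j,\\
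\y_1(0)=0,\quad \lam_1(\alpha)=\bg,\qquad
\y_2(\alpha)=\y_1(\alpha),\quad \lam_2(T)=-\gamma\y_2(T).
\end{gathered}
\end{equation}
We have to show that the iteration matrix $M:\bg\mapsto\lam_2(\alpha)$
has spectral radius $\rho<1$. We therefore allow complex vectors, with
the inner product $\langle\cdot,\cdot\rangle$ linear in its first
argument. For a continuous, piecewise $C^1$ function $\bv$, we define
the running cost $\ell(\bv):=\|\bv\|^2+\nu\|\dot\bv+A\bv\|^2$ and the
subdomain costs
\[
J_1(\bv):=\int_0^\alpha\ell(\bv)\,\dd t,\qquad
J_2(\bv):=\int_\alpha^T\ell(\bv)\,\dd t+\gamma\|\bv(T)\|^2.
\]

We first express the eigenvalues of $M$ through these costs.
By~\eqref{eq:error} and the product rule,
\begin{equation}\label{eq:green}
\frac{\dd}{\dd t}\langle\lam_j,\bv\rangle
=\langle\y_j,\bv\rangle+\nu\langle\dot\y_j+A\y_j,\dot\bv+A\bv\rangle.
\end{equation}
Integrating over $I_j$ with $\bv=\y_j$ gives
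\begin{equation}\label{eq:cost}
J_1(\y_1)=\langle\lam_1(\alpha),\y_1(\alpha)\rangle,\qquad
J_2(\y_2)=-\langle\lam_2(\alpha),\y_2(\alpha)\rangle.
\end{equation}
In particular, a subdomain problem with zero data has only the zero
solution. Since it imposes $2n$ linear conditions on $2n$ linear ODEs,
it is uniquely solvable for all data. The same holds for~\eqref{eq:opt},
which is the second subdomain problem with $\alpha=0$. The algorithm and
$M$ are thus well defined. Now let $M\bg=\kappa\bg$ with $\bg\neq0$.
Then $\y_1$ is not identically zero, so $J_1(\y_1)>0$,
and~\eqref{eq:cost} yields $\y_2(\alpha)=\y_1(\alpha)\neq0$ and
\begin{equation}\label{eq:ratio}
\kappa=-\frac{J_2(\y_2)}{J_1(\y_1)}.
\end{equation}
Moreover, $\y_2$ is the unique cheapest trajectory with its initial
value. Indeed, if $\bw(\alpha)=\y_2(\alpha)$,
integrating~\eqref{eq:green} over $I_2$ with $\bv=\bw-\y_2$ shows that
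the cross term in $J_2(\y_2+\bv)$ vanishes, that is,
\begin{equation}\label{eq:min}
J_2(\bw)=J_2(\y_2)+J_2(\bw-\y_2).
\end{equation}

It remains to find a cheap competitor $\bw$. Suppose that $A+A^T$ is
positive semi-definite. Then $\|e^{-sA}\|\leq1$ for $s\geq0$, since
$\dot\bv=-A\bv$ implies
$\frac{\dd}{\dd t}\|\bv\|^2=-\langle(A+A^T)\bv,\bv\rangle\leq0$. Extend
$\y_1$ by zero to negative times, which keeps it continuous, and reflect
it across the interface:
\begin{equation}\label{eq:reflection}
\bw(\alpha+s):=e^{-2sA}\,\y_1(\alpha-s),\qquad s\geq0.
\end{equation}
Then $\bw(\alpha)=\y_2(\alpha)$ and
\[
(\dot\bw+A\bw)(\alpha+s)=-e^{-2sA}\,(\dot\y_1+A\y_1)(\alpha-s),
\]
so that $\ell(\bw)(\alpha+s)\leq\ell(\y_1)(\alpha-s)$. Under (i) or (ii)
there is no terminal cost to pay, because $\bw(T)=0$ or $\gamma=0$.
Therefore
\begin{equation}\label{eq:chain}
J_2(\y_2)\ \leq\ J_2(\bw)=\int_\alpha^T\ell(\bw)\,\dd t
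\ \leq\ \int_\alpha^\infty\ell(\bw)\,\dd t\ \leq\ J_1(\y_1).
\end{equation}
If equality held throughout, the first inequality would give $\y_2=\bw$
on $[\alpha,T]$, and the second would give $\bw(T)=0$. Then $\y_2(T)=0$
and $\lam_2(T)=-\gamma\y_2(T)=0$, so $\y_2$ would vanish identically by
uniqueness for linear ODEs, contradicting $\y_2(\alpha)\neq0$.

Thus $J_2(\y_2)<J_1(\y_1)$, and $|\kappa|<1$ by~\eqref{eq:ratio}. The
errors at iteration $k$ are a fixed linear function of
$M^{k-1}\bg^0$, where $\bg^0$ is the error in the initial guess, and so
they tend to zero uniformly in time. This completes the proof of the
following theorem, which contains~\cite[Theorem~1]{GanderLu2024}.

\begin{theorem}\label{thm:main}
Let $A+A^T$ be positive semi-definite, and suppose that (i)
$\alpha\leq T/2$ or (ii) $\gamma=0$. Then $\rho<1$, and for every
initial guess the iterates of~\eqref{eq:SD1} converge to the solution of
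the optimality system, uniformly on each subdomain.
\end{theorem}

\begin{remark}
The reflected trajectory is back at rest at time $2\alpha$.
Condition~(i) says that it arrives by the final time, and condition~(ii)
that there is no penalty for being late. This is the only use made of
either condition.
\end{remark}

\section{Estimates of the convergence factor}\label{sec:3}

The ratio~\eqref{eq:ratio} also gives a rate. Let $\alpha\in(0,T)$ and
$\gamma\geq0$ be arbitrary, and suppose that $A+A^T-2dI$ is positive
semi-definite for some $d\geq0$. We compare our problem with the one in
which $A$ is replaced by $dI$, whose costs we denote by $J_j^d$.

Take $\y_1,\y_2$ as in~\eqref{eq:ratio}, and put $\bxi:=\y_1(\alpha)$,
$\sigma:=\sqrt{d^2+\nu^{-1}}$ and
\[
\varphi_1(t):=\sinh(\sigma t),\qquad
\varphi_2(t):=\sigma\cosh(\sigma(T-t))+(d+\gamma\nu^{-1})\sinh(\sigma(T-t)).
\]
Since $\ddot\varphi_j=\sigma^2\varphi_j$, the functions
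$\bz_j:=\varphi_j\bxi/\varphi_j(\alpha)$ and
$\bmu_j:=\nu(\dot\bz_j+d\bz_j)$ solve the ODEs in~\eqref{eq:error} for
the matrix $dI$. They satisfy $\bz_1(0)=0$, $\bz_j(\alpha)=\bxi$ and
$\bmu_2(T)=-\gamma\bz_2(T)$. With $a:=\sigma\alpha$ and
$b:=\sigma(T-\alpha)$, we have $\bmu_1(\alpha)=m_1\bxi$ and
$\bmu_2(\alpha)=-m_2\bxi$, where
\[
m_1:=\nu(\sigma\coth a+d),\qquad
m_2:=\frac{1+\gamma(\sigma\coth b-d)}{\sigma\coth b+d+\gamma\nu^{-1}}.
\]
Hence $J_j^d(\bz_j)=m_j\|\bxi\|^2$ by~\eqref{eq:cost}. The argument
for~\eqref{eq:min}, applied on $I_1$, shows that $\bz_1$ minimizes
$J_1^d$ among the functions with the same values at $0$ and $\alpha$.

The matrix $B:=A-dI$ satisfies $\|e^{-sB}\|\leq1$ for $s\geq0$. This
time we use the competitors $\bv(t):=e^{-(\alpha-t)B}\y_1(t)$ on $I_1$
and $\bw(t):=e^{-(t-\alpha)B}\bz_2(t)$ on $I_2$. We have $\bv(0)=0$,
$\bv(\alpha)=\bw(\alpha)=\bxi$ and
\[
\dot\bv+d\bv=e^{-(\alpha-t)B}(\dot\y_1+A\y_1),\qquad
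\dot\bw+A\bw=e^{-(t-\alpha)B}(\dot\bz_2+d\bz_2).
\]
It follows that
\[
J_1(\y_1)\geq J_1^d(\bv)\geq J_1^d(\bz_1),\qquad
J_2(\y_2)\leq J_2(\bw)\leq J_2^d(\bz_2),
\]
and so $|\kappa|\leq m_2/m_1$. Finally, suppose that $A$ is symmetric
with smallest eigenvalue $d$, and take for $\bxi$ a corresponding
eigenvector. Then $(\bz_j,\bmu_j)$ solves~\eqref{eq:error} for $A$
itself with $\bg=m_1\bxi$, and $-m_2/m_1$ is an eigenvalue of $M$. We
have proved the next statement.

\begin{theorem}\label{thm:rate}
Let $A+A^T-2dI$ be positive semi-definite for some $d\geq0$. For all
$\alpha\in(0,T)$ and $\gamma\geq0$, with $\sigma$, $a$, $b$ as above,
\begin{equation}\label{eq:rate}
\rho\leq\frac{1+\gamma(\sigma\coth b-d)}
{\nu(\sigma\coth a+d)(\sigma\coth b+d+\gamma\nu^{-1})}.
\end{equation}
Equality holds if $A$ is symmetric and $d$ is its smallest eigenvalue.
\end{theorem}

The right-hand side of~\eqref{eq:rate} is the factor computed
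in~\cite{GanderLu2024} for a single eigenvalue $d$. When $\gamma=0$ it
is less than $1/(\nu(\sigma+d)^2)$, and for symmetric $A$ we
recover~\cite[Theorem~2]{GanderLu2024} without differentiating with
respect to $d$.

\begin{remark}
For $d=0$ and $c:=\gamma/\sqrt\nu$, the bound~\eqref{eq:rate} equals
$\tanh a\,(c+\tanh b)/(1+c\tanh b)$, and it is attained by $A=0$. It is
less than one exactly when $c\tanh(a-b)<1$. Hence~\eqref{eq:SD1}
converges for all initial guesses and all $A$ with $A+A^T$ positive
semi-definite if and only if
$\gamma\tanh\big((2\alpha-T)/\sqrt\nu\big)<\sqrt\nu$. In particular,
conditions (i) and (ii) cannot simply be omitted from
Theorem~\ref{thm:main}.
\end{remark}

\section{Comparison and comments}\label{sec:4}

The proof in~\cite{GanderLu2024} diagonalizes $A$, eliminates the
adjoint state, solves the resulting second-order problems, and inserts
the solutions into the transmission conditions. It then expands the
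difference between the numerator and the denominator of the convergence
factor into five terms and examines their signs. Section~\ref{sec:2}
replaces these steps by two applications of the product rule, one
in~\eqref{eq:green} and one to differentiate~\eqref{eq:reflection}. The
symmetry assumption disappears along with the diagonalization.

For case~(ii) alone, a proof without explicit solutions was already
available. The argument of~\cite[Section~4]{LiuWang2018}, written for
the discrete Laplacian, uses the fact that $\|\lam\|^2-\nu\|\y\|^2$ is
nondecreasing along solutions of the error equations; see
also~\cite{GanderKwok2016,Kwok2017}. This monotonicity only needs
$A+A^T$ to be positive semi-definite, so we claim no novelty for
dropping symmetry when $\gamma=0$. With a terminal cost, that argument
leaves the boundary term $(\gamma^2-\nu)\|\y_2(T)\|^2$, which has the
wrong sign for $\gamma>\sqrt\nu$, and so it does not give case~(i).

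The identities~\eqref{eq:cost} and~\eqref{eq:min} are standard in
linear-quadratic control, see~\cite{Lions1971}. Comparing two subdomain
energies by extending a function across the interface is the classical
way to analyze the Dirichlet--Neumann method for elliptic
problems~\cite{BjorstadWidlund1986}, and reflection has been used for
this purpose under assumptions on the shape of the subdomains,
see~\cite{SaitoFujita1997}. What we add is the use of this comparison
for the Schwarz method in time, through the damped
reflection~\eqref{eq:reflection}. The operator $\partial_t+A$ is not
invariant under time reversal. The factor $e^{-2sA}$ restores the
invariance up to sign, and being a contraction, it does not increase the
cost. We have considered only two subdomains and the transmission
conditions~\eqref{eq:SD1}; the Neumann and relaxed variants
of~\cite{GanderLu2024} are not treated here.

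\end{document}
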